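# Optimal Bias for Variational (Gradient) Estimates of the Score Function in Energy-based Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the score function of an energy-based latent variable model (EBLVM), and its gradient in the model parameters, can be estimated from a variational posterior. Bao et al. (2021) bound the bias of their estimates by the square root of the KL divergence between the variational and true posteriors. Under the same assumptions, we obtain bias *linear* in the KL divergence, using two samples for the score and three for its gradient. Neither the rate nor the sample counts can be improved, even with adaptive queries to the energy. If the divergence is at most $\varepsilon$ and the joint score is bounded by $A_1$, the minimax bias for the score is exactly $A_1(1-e^{-\varepsilon})$ for every budget of at least two queries. For the gradient, we determine it within a factor $e^{\varepsilon}$ for every budget of at least four. We also obtain bias linear in the Fisher divergence under a Poincaré inequality, and extend the analysis to unbounded scores.

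## 1. Introduction

An EBLVM specifies an unnormalized joint density over visible and latent variables. Objectives built on the score function, such as score matching, avoid its partition function. They still require averages over the posterior of the latent variables, which is rarely available.

Bao et al. (2021) replace this posterior by a variational one. The resulting estimates of the score and its gradient are called VaES and VaGES. Their Theorems 1 and 2 bound the bias by $O(\sqrt{D_{KL}})$ when the derivatives of the energy are bounded. Their Theorems 3 and 4 give $O(\sqrt{D_F})$, for the Fisher divergence $D_F$, under conditions on Stein factors.

Self-normalized importance sampling with a fixed number $L$ of samples does not remove the square root. The best stated guarantee we know is the sampling bound of Shin et al. (2026), which implies $O(D_{KL}^{L/(L+1)})$ for the score. Sec. 4 explains both points.

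In this paper, we attain the exponent one and prove that it is optimal. Weighting samples by differences of *log* density ratios gives the exact minimax bias for the score, and the sharp leading constant for its gradient (see Theorems 1, 2 and 3). The lower bounds allow adaptive queries and outputs of arbitrarily large variance.

We also study a corrector that discards some samples and applies VaES and VaGES to the rest. It has linear bias and bounded variance (see Theorem 4). It improves the Fisher bounds under standard functional inequalities and handles unbounded scores (see Theorems 5 and 6). Stein factors alone do not allow such an improvement from variational samples (see Theorem 7).

## 2. Method

Let $\tilde p_\theta(v,h)=e^{-\mathcal E_\theta(v,h)}>0$ be the unnormalized density. Fix $v,\theta,\phi$, and write $p(h)=p_\theta(h|v)$ and $q(h)=q_\phi(h|v)$ for the true and variational posteriors. Put

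$$a(h)=\nabla_v\log\tilde p_\theta(v,h),\qquad b(h)=\nabla_\theta\log\tilde p_\theta(v,h),\qquad M(h)=\frac{\partial a(h)}{\partial\theta}.$$

As usual, we assume that differentiation under the integral is valid. The score (Vértes & Sahani, 2016) and its gradient (Bao et al., 2021) are then

$$s_1=\mathbb E_p\,a,\qquad s_2=\mathbb E_pM+\mathrm{Cov}_p(a,b).$$

Thus $s_k=\mathbb E_{p^{\otimes k}}F_k$ for $k=1,2$, where $F_1=a$ and

$$F_2(h,h')=\tfrac12\big(M(h)+M(h')\big)+\tfrac12\big(a(h)-a(h')\big)\big(b(h)-b(h')\big)^\top .$$

Norms are Euclidean for vectors and Frobenius for matrices. The bias of an estimate $\hat s$ of $s_k$ is $\|\mathbb E\hat s-s_k\|$, taken to be infinite if $\hat s$ is not integrable. Throughout, $D_{KL}=\mathbb E_q\log(q/p)$ is finite.

### 2.1 Log-weighted (Gradient) Estimate of the Score Function

Draw $h_1,\dots,h_L$ independently from $q$. Write $a_i=a(h_i)$, and similarly $b_i$ and $M_i$. Let $\operatorname{Avg}$ denote the average over all ordered tuples of distinct indices. In this notation, VaES is $\operatorname{Avg}F_1(h_i)$ and VaGES is $\operatorname{Avg}F_2(h_i,h_j)$.

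We use the tractable quantities

$$\ell_i=\log\tilde p_\theta(v,h_i)-\log q(h_i),\qquad \omega_{ij}=1+\ell_i-\ell_j .$$

For a parameter $\varepsilon\ge0$, the log-weighted estimate of the score is

$$\mathrm{LES}_\varepsilon=e^{-\varepsilon}\operatorname{Avg}\,\omega_{ij}a_i\qquad(L\ge2).$$

The log-weighted estimates of its gradient are

$$\mathrm{LGES}_\varepsilon=e^{-2\varepsilon}\operatorname{Avg}\,(1+\ell_i+\ell_j-2\ell_{j'})F_2(h_i,h_j)\qquad(L\ge3),$$

$$\mathrm{LGES}^*_\varepsilon=e^{-\varepsilon}\operatorname{Avg}\,\omega_{ij}(M_i+a_ib_i^\top)-\frac{e^{-2\varepsilon}}{2-e^{-\varepsilon}}\operatorname{Avg}\,\omega_{ij}\omega_{i'j'}a_ib_{i'}^\top\qquad(L\ge4).$$

**Remark:** The choice $\varepsilon=0$ needs no knowledge of the divergence. For example, $\mathrm{LES}_0$ is VaES plus the sample covariance of the $a_i$ and the $\ell_i$.

### 2.2 Bounding the Bias

We use the boundedness assumptions of Bao et al. (2021, Theorems 1 and 2), but only at the given $(v,\theta)$.

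**Definition 1.** The model is *1-bounded* if $\sup_h\|a\|\le A_1$. It is *2-bounded* if also $\sup_h\|b\|\le A_2$ and $\sup_h\|M\|\le A_3$. We set $B_1=A_1$ and $B_2=A_3+2A_1A_2$, so that $\|F_k\|\le B_k$ in a $k$-bounded model.

**Theorem 1.** *(Score, KL, proof in Appendix A) Suppose the model is 1-bounded. The bias of $\mathrm{LES}_0$ is at most $2A_1D_{KL}$. If $D_{KL}\le\varepsilon$, the bias of $\mathrm{LES}_\varepsilon$ is at most $A_1(1-e^{-\varepsilon})$.*

**Theorem 2.** *(Gradient, KL, proof in Appendix A) Suppose the model is 2-bounded. The bias of $\mathrm{LGES}_0$ is at most $4B_2D_{KL}$. If $D_{KL}\le\varepsilon$, the bias of $\mathrm{LGES}_\varepsilon$ is at most $B_2(1-e^{-2\varepsilon})$, and that of $\mathrm{LGES}^*_\varepsilon$ is at most $B_2(1-e^{-\varepsilon})$.*

We next compare these estimates with all algorithms that have the same budget.

**Definition 2.** An *$L$-query estimate* is a randomized algorithm that knows $q,v,\theta,\varepsilon$ and the constants $A_i$, and queries at most $L$ latent points. The points may be arbitrary and chosen adaptively. A query at $h$ returns the whole function $(v',\theta')\mapsto\mathcal E_{\theta'}(v',h)$. The *minimax bias* $\mathcal R_k(L,\varepsilon)$ is the infimum, over such algorithms, of the worst bias for $s_k$ over all $k$-bounded models and all $q$ with $D_{KL}\le\varepsilon$.

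**Theorem 3.** *(Minimax bias, KL, proof in Appendix B) Let $\varepsilon>0$ and $t=\tanh\sqrt{2\varepsilon}$.*

1. *For every $L\ge2$,*
$$\mathcal R_1(L,\varepsilon)=A_1(1-e^{-\varepsilon}).$$
2. *For every $L\ge4$,*
$$(A_3+2e^{-\varepsilon}A_1A_2)(1-e^{-\varepsilon})\le\mathcal R_2(L,\varepsilon)\le(A_3+2A_1A_2)(1-e^{-\varepsilon}).$$
*For $L=3$, the same holds with the upper bound doubled.*
3. *With fewer queries,*
$$\mathcal R_1(1,\varepsilon)\ge\tfrac12A_1t,\qquad \mathcal R_2(2,\varepsilon)\ge\tfrac12A_1A_2\,t(1-t^2).$$

*All lower bounds already hold for binary latent vectors and uniform $q$.*

Together with the square-root upper bounds of Bao et al. (2021), this gives the following picture as $\varepsilon\to0$, for fixed positive $A_i$.

| Minimax bias | $L=2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|
| Score | $A_1(1-e^{-\varepsilon})$ | $A_1(1-e^{-\varepsilon})$ | $A_1(1-e^{-\varepsilon})$ |
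| Gradient | $\Theta(\sqrt\varepsilon)$ | $\Theta(\varepsilon)$ | $B_2\,\varepsilon+O(\varepsilon^2)$ |

**Remark:** The constant 2 for $\mathrm{LES}_0$ is also optimal. If an $L$-query estimate has bias at most $cA_1D_{KL}$ for all 1-bounded models and all $q$, then $c\ge2$ (see Appendix B).

### 2.3 Priority Corrector

The KL divergence does not control the variance of $\ell_i$, so the log-weighted estimates can have large variance. The following corrector gives bounded estimates, at the cost of a constant factor in the bias.

Fix $k\le K<L$. Give $h_i$ the priority $e^{\ell_i}/U_i$, where the $U_i$ are independent and uniform on $(0,1)$. Keep the $K$ samples of highest priority. Let $\hat s_1$ and $\hat s_2$ be VaES and VaGES computed from the kept samples.

This selection rule is priority sampling (Ohlsson, 1998; Duffield et al., 2007). For $K=1$ it is the uniform race of Shin et al. (2026). Our bounds involve the constants

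$$\gamma_r=\frac{\binom Lr}{K\binom{L-K}{r-1}},\qquad 2\le r\le L-K+1 .$$

For $(L,K)=(2,1)$ and $(3,2)$, we have $\gamma_2=1$ and $3/2$. If $L=2K\ge4$, then $\gamma_2<2$ and $\gamma_3<3$.

**Theorem 4.** *(Corrector, KL, proof in Appendix C) Suppose the model is $k$-bounded, and let $H=1-(\int\sqrt{pq})^2$. Then*

$$\|\mathbb E\hat s_k-s_k\|\le8k\gamma_2B_kH\le8k\gamma_2B_kD_{KL},\qquad \mathbb E\|\hat s_k-\mathbb E\hat s_k\|^2\le\frac{2k^2B_k^2L}{K^2}.$$

Keeping half of the samples therefore gives root mean square error $O(L^{-1/2}+D_{KL})$.

For the Fisher bounds, let $h\in\mathbb R^n$, and assume that $\log p$ and $\sqrt q$ are locally Lipschitz. Write $D_F=\frac12\mathbb E_q\|\nabla_h\log(q/p)\|^2$.

**Definition 3.** The density $p$ satisfies the *Poincaré inequality* with constant $C$ if $\mathrm{Var}_p\,g\le C\,\mathbb E_p\|\nabla g\|^2$. It satisfies the *log-Sobolev inequality* with constant $C$ if $\mathbb E_p[g^2\log(g^2/\mathbb E_pg^2)]\le2C\,\mathbb E_p\|\nabla g\|^2$. In both, $g$ ranges over locally Lipschitz functions in $L^2(p)$.

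**Theorem 5.** *(Corrector, Fisher, proof in Appendix C) Suppose the model is $k$-bounded, and let $J=CD_F\in(0,\infty)$.*

1. *If $p$ satisfies the Poincaré inequality with constant $C$, the bias of $\hat s_k$ is at most $4k\gamma_2B_kJ$.*
2. *If $p$ satisfies the log-Sobolev inequality with constant $C$ and $L\ge K+2$, the bias is at most $384k\gamma_3B_k\,J/\log(e+1/J)$.*

**Theorem 6.** *(Unbounded scores, proof in Appendix C) Suppose $q\ne p$ and, instead of boundedness, $\mathbb E_{p^{\otimes k}}\exp(\|F_k\|/B)\le2$. The bias of $\hat s_k$ is at most*

$$cB\,D_{KL}\log(e+1/D_{KL}).$$

*If also $p$ satisfies the log-Sobolev inequality with constant $C$ and $L\ge K+2$, the bias is at most $cBCD_F$. Here $c$ depends only on $(L,K)$, and it can be taken absolute when $L=2K$.*

**Remark:** In the Gaussian model that Bao et al. (2021) study numerically, the posterior has identity covariance and $a,b,M$ are affine in $h$. Since $b$ is unbounded, their theorems on VaGES do not apply. Theorem 6 applies with $C=1$ and gives bias $O(D_F)$.

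Theorem 5 uses different assumptions from Theorems 3 and 4 of Bao et al. (2021). We call theirs the *Stein conditions*. They require $a$ and $b$ to be bounded. For each entry $f$ of $a,b,ab^\top,M$, they also require a solution $g$ of

$$\nabla\log p\cdot g+\operatorname{div}g=f-\mathbb E_pf$$

with $qg\to0$ at infinity and $\mathbb E_q\|g\|^2$ bounded uniformly in the parameters. The next theorem shows that both rates in Theorem 5 are sharp for estimates based on variational samples, and that a change of assumptions is necessary.

**Theorem 7.** *(Lower bounds, Fisher, proof in Appendix D) There is $c>0$ such that the following holds for all small $\varepsilon>0$ and $k=1,2$. Consider any estimate that queries the model only at samples from $q$, however many. Over models with $A_1=A_2=A_3=1$ and $D_F\le\varepsilon$, its worst bias for $s_k$ is at least*

1. *$c\varepsilon$ under the Poincaré inequality with constant 4;*
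2. *$c\varepsilon/\log(1/\varepsilon)$ under the log-Sobolev inequality with constant 1;*
3. *$c\sqrt\varepsilon$ under the Stein conditions, with bounds independent of $\varepsilon$.*

## 3. Learning EBLVMs with Score Matching

The improvement carries over to training gradients. In denoising score matching, one data point contributes $(s_1-y)^\top s_2$ to the gradient, where $y$ is the known score of the noise kernel. Take independent corrected estimates $\hat s_1,\hat s_2$ with the same $(L,K)$. Then

$$\mathbb E[(\hat s_1-y)^\top\hat s_2]-(s_1-y)^\top s_2=(\mathbb E\hat s_1-s_1)^\top\mathbb E\hat s_2+(s_1-y)^\top(\mathbb E\hat s_2-s_2).$$

In a 2-bounded model, Theorem 4 bounds the norm of this difference by $8\gamma_2B_2(3A_1+2\|y\|)D_{KL}$. The gradient error is thus linear in the divergence that the variational posterior is trained to minimize.

## 4. Related Work

**Variational estimates and their corrections.** The problem and the estimates VaES and VaGES are due to Bao et al. (2021). Givens et al. (2025) extend the approach to missing data. Expressing a first-order change as a covariance is the classical linear response idea (see Giordano et al., 2015). The tangent inequality in our Lemma 1 is the first-order case of the Taylor bounds that Bamler et al. (2017) use for the marginal likelihood. Plummer (2026) shows that, at a variational optimum, functionals in the tangent space of the variational family have second-order bias. Theorems 1 and 2 require neither condition.

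**Importance sampling and selection.** The bias bounds of Agapiou et al. (2017) and Deligiannidis et al. (2024) assume moments of $p/q$ that $D_{KL}$ does not control. At fixed $L$, self-normalization also retains a square-root bias. Indeed, let $p\propto qe^{\delta f}$ with $f$ bounded and nonconstant. At $\delta=0$, the derivative of $\mathbb E_pf$ is $\mathrm{Var}_qf$, while that of the estimate's mean is $(1-1/L)\mathrm{Var}_qf$. The divergence has order $\delta^2$.

The closest work is Shin et al. (2026). For $p\ll q$, their Theorem 1 bounds the total variation error of one selected sample by

$$\inf_{T>0}\Big\{E_T+\Big(1-\frac{1-E_T}{T}\Big)^L\Big\},\qquad E_T=\mathbb E_p(1-Tq/p)_+ .$$

For $1<T\le2$ we have $E_T\le2\,\mathbb E_p(1-q/p)_+^2/(T-1)\le4D_{KL}/(T-1)$. Taking $T=1+D_{KL}^{1/(L+1)}$ gives the rate quoted in Sec. 1. The conditional law in our Lemma 4 is their Proposition 1 when $K=1$. The function $G$ in that lemma is the rejection probability of independent Metropolis–Hastings, whose moments are central in Deligiannidis et al. (2024). We add the bound for several kept samples and its control by the KL and Fisher divergences. Unbiased methods based on coupled chains (Ruiz et al., 2021) have no fixed query budget, so they fall outside Definition 2.

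**Lower bounds.** Block & Shetty (2026) use mass outside the support of the proposal to rule out accurate partition function estimates under divergences of linear growth. Our lower bounds also hide mass. In Theorem 3, however, every point can be queried and the output is unbounded, so a rare discovery could in principle cancel the bias. We exclude this using the symmetrization method of Minsky & Papert (1969).

**Fisher divergence.** Guillin et al. (2009) and Huggins et al. (2018) bound differences of expectations by square roots of Fisher-type divergences. Applying a functional inequality to $\sqrt{q/p}$, as we do, is standard and appears in the former.

## 5. Conclusion

One more sample than VaES or VaGES needs reduces the bias from the square root of the KL divergence to the divergence itself, and no fixed budget improves this order. For the score, two samples attain the exact minimax bias. A priority corrector gives bounded estimates with the same order, and improved Fisher bounds under functional inequalities.

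The sharp constant for the gradient at $L=3$ remains open, as does an extension of Theorem 7 to adaptive queries. We have not evaluated the estimates experimentally.

## References

- Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 2017.
- Bamler, R., Zhang, C., Opper, M., and Mandt, S. Perturbative black box variational inference. arXiv:1709.07433, 2017.
- Bao, F., Xu, K., Li, C., Hong, L., Zhu, J., and Zhang, B. Variational (gradient) estimate of the score function in energy-based latent variable models. *ICML*, 2021. arXiv:2010.08258.
- Block, A. and Shetty, A. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.
- Bobkov, S. and Ledoux, M. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields*, 1997.
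- Clauser, J., Horne, M., Shimony, A., and Holt, R. Proposed experiment to test local hidden-variable theories. *Phys. Rev. Lett.*, 1969.
- Deligiannidis, G., Jacob, P. E., Khribch, E. M., and Wang, G. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, 2024.
- Duffield, N., Lund, C., and Thorup, M. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 2007.
- Giordano, R., Broderick, T., and Jordan, M. Linear response methods for accurate covariance estimates from mean field variational Bayes. arXiv:1506.04088, 2015.
- Givens, J., Liu, S., and Reeve, H. Score matching with missing data. arXiv:2506.00557, 2025.
- Gross, L. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- Guillin, A., Léonard, C., Wu, L., and Yao, N. Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields*, 2009.
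- Huggins, J., Campbell, T., Kasprzak, M., and Broderick, T. Practical bounds on the error of Bayesian posterior approximations: A nonasymptotic approach. arXiv:1809.09505, 2018.
- Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.
- Ohlsson, E. Sequential Poisson sampling. *J. Official Statistics*, 1998.
- Plummer, S. Functional bias and tangent-space geometry in variational inference. arXiv:2603.08925, 2026.
- Ruiz, F., Titsias, M., Cemgil, T., and Doucet, A. Unbiased gradient estimation for variational auto-encoders using coupled Markov chains. *UAI*, 2021.
- Shin, S., Pang, J., and Jun, K.-S. Uniform race: Parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.
- Vértes, E. and Sahani, M. Learning doubly intractable latent variable models via score matching. *Advances in Approximate Bayesian Inference*, 2016.

## A. Proof of Theorem 1 and Theorem 2

**Lemma 1.** *Let $P,Q$ be probability densities with $\kappa=\mathbb E_Q\log(Q/P)<\infty$. Put $u=\log(P/Q)+\kappa$ and $\sigma=e^{-\varepsilon}(1+u)Q$, with $\sigma=0$ where $Q=0$.*

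1. *If $\kappa\le\varepsilon$, then $P-\sigma$ is nonnegative and has mass $1-e^{-\varepsilon}$.*
2. *If $\varepsilon=0$, then $\int|P-\sigma|\le2\kappa$.*

*Proof.* Since $\kappa$ is finite, $u$ is $Q$-integrable with mean zero. Hence $\int\sigma=e^{-\varepsilon}$. Where $Q>0$, the inequality $e^x\ge1+x$ gives

$$P=e^{-\varepsilon}e^{u+\varepsilon-\kappa}Q\ge\sigma+e^{-\varepsilon}(\varepsilon-\kappa)Q .$$

The outer inequality is trivial where $Q=0$. This proves (1). For $\varepsilon=0$, the function $P-\sigma+\kappa Q$ is nonnegative with mass $\kappa$. The triangle inequality gives (2). ∎

The next lemma is a matrix form of the inequality of Clauser et al. (1969).

**Lemma 2.** *If $\|x\|,\|x'\|\le A_1$ and $\|y\|,\|y'\|\le A_2$, then*

$$\|xy^\top-x'y^\top-xy'^\top-x'y'^\top\|\le2A_1A_2 .$$

*Proof.* The left side is convex in each vector separately, so we may assume that all four norm bounds are equalities. The matrix is $(x-x')y^\top-(x+x')y'^\top$, and $x-x'$ is orthogonal to $x+x'$. Its squared norm is therefore $A_2^2(\|x-x'\|^2+\|x+x'\|^2)=4A_1^2A_2^2$. ∎

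*Proof of Theorem 1.* Take $(P,Q)=(p,q)$ in Lemma 1. For $j\ne i$ we have $\mathbb E[\ell_i-\ell_j\mid h_i]=u(h_i)$. Hence $\mathbb E\,\mathrm{LES}_\varepsilon=\int a\sigma$, and the bias is at most $A_1\int|p-\sigma|$. Both claims follow from the lemma. ∎

*Proof of Theorem 2.* The same conditioning gives

$$\mathbb E\,\mathrm{LGES}_\varepsilon=e^{-2\varepsilon}\,\mathbb E_{q\otimes q}\big[(1+u(h)+u(h'))F_2(h,h')\big].$$

Apply Lemma 1 with parameter $2\varepsilon$ to $(p\otimes p,q\otimes q)$, whose divergence is $2D_{KL}$. This proves the first two claims.

For the third, let $m=1-e^{-\varepsilon}$ and $\lambda=1/(1+m)$. By Lemma 1, $\sigma=p-m\nu$ for a probability density $\nu$. Write $a_p=\mathbb E_pa$ and $a_\nu=\mathbb E_\nu a$, and similarly for $b$. The pairs $(h_i,h_j)$ and $(h_{i'},h_{j'})$ are independent, so

$$\mathbb E\,\mathrm{LGES}^*_\varepsilon=\int(M+ab^\top)\sigma-\lambda(a_p-ma_\nu)(b_p-mb_\nu)^\top .$$

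Using $1-\lambda=\lambda m$ and $m=\lambda m+\lambda m^2$, we obtain

$$\begin{aligned}s_2-\mathbb E\,\mathrm{LGES}^*_\varepsilon={}&m\,\mathbb E_\nu M+\lambda m\,\mathbb E_\nu\big[ab^\top-a_pb^\top-ab_p^\top-a_pb_p^\top\big]\\&+\lambda m^2\big(\mathbb E_\nu[ab^\top]+a_\nu b_\nu^\top\big).\end{aligned}$$

By Lemma 2, the norm is at most $mA_3+2\lambda mA_1A_2+2\lambda m^2A_1A_2=mB_2$. ∎

## B. Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2, since $1-e^{-2\varepsilon}\le2(1-e^{-\varepsilon})$.

For the lower bounds, let $q$ be uniform on $\{0,1\}^n$ and put $N=2^n$. Take scalar $v,\theta$ and evaluate at $v=\theta=0$. Fix $W>1$ and two triples, called type 0 and type 1. For $S\subseteq\{0,1\}^n$, let $(a(h),b(h),M(h))$ be the type 1 triple on $S$ and the type 0 triple elsewhere. These derivatives are realized by the model

$$\log\tilde p_\theta(v,h)=\mathbf 1_S(h)\log W+v\,a(h)+\theta\,b(h)+v\theta\,M(h).$$

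All triples below respect the bounds $A_i$. With $x=|S|/N$,

$$D_{KL}=\log(1-x+Wx)-x\log W .\tag{1}$$

Call $x\in\{0,1/N,\dots,1\}$ *admissible* if this is at most $\varepsilon$. The target depends on $S$ only through $x$, so we write it as $s_k(x)$.

**Lemma 3.** *Suppose an $L$-query estimate has worst bias $R<\infty$. There is a polynomial $\Pi$ of degree at most $L$ such that $|\Pi(x)-s_k(x)|\le R$ at every admissible $x$. Moreover, $\Pi(0)$ is the mean output for $S=\emptyset$.*

*Proof.* A transcript $\tau$ lists the queried points and their types. Let $E_\tau$ be the event that the algorithm, given the answers in $\tau$, asks the queries in $\tau$ and stops. Let $Y_\tau$ be its output in that case. Both depend only on its internal randomness. On the model $S$, the output is $\sum_\tau Y_\tau\mathbf 1_{E_\tau}$, summed over the transcripts consistent with $S$. The events in this sum are disjoint.

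Retain the finitely many transcripts that are consistent with some set of admissible size. For each of them, $c_\tau=\mathbb E[Y_\tau\mathbf 1_{E_\tau}]$ exists, because $R<\infty$.

Suppose $\tau$ contains $r$ distinct points of type 1 and $r'$ of type 0. A uniformly random set of size $xN$ is consistent with $\tau$ with probability

$$\frac{(xN)_r\,(N-xN)_{r'}}{(N)_{r+r'}},$$

where $(\cdot)_r$ is the falling factorial. This is a polynomial in $x$ of degree at most $L$. Let $\Pi$ be the sum of these polynomials with coefficients $c_\tau$. At admissible $x$, $\Pi(x)$ is the mean output averaged over sets of size $xN$. Both claims follow. ∎

*Proof of parts 1 and 2.* Fix an estimate with worst bias $R<\infty$. Set $W=1+(e^\varepsilon-1)N$ and let $N\to\infty$. By (1), both $0$ and $1/N$ are admissible. So is every grid point $x\ge1-\varepsilon/\log W$, since $D_{KL}\le(1-x)\log W$.

Put $d=N^{-1}\lfloor\varepsilon N/(L\log W)\rfloor$. For large $N$, we have $d\ge\varepsilon/(2L\log W)$, and the nodes $1,1-d,\dots,1-Ld$ are admissible. At these nodes $|\Pi|\le R+B_k$.

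Each Lagrange basis polynomial for these nodes is a product of $L$ affine factors. On $[0,1]$, each factor and its derivative are bounded in absolute value by $1/d$. Therefore

$$|\Pi(1/N)-\Pi(0)|\le\frac{L(L+1)(R+B_k)}{Nd^L}=O\Big(\frac{(\log N)^L}{N}\Big),$$

and so

$$|s_k(1/N)-\Pi(0)|\le R+o(1).\tag{2}$$

The value $\Pi(0)$ does not depend on the type 1 triple. Hence, for two choices of that triple, the limits of $s_k(1/N)$ differ by at most $2R$. When $|S|=1$, the posterior mass of $S$ is $W/(e^\varepsilon N)$, which tends to $m=1-e^{-\varepsilon}$.

For the score, take type 0 to be $(0,0,0)$ and type 1 to be $(\pm A_1,0,0)$. The limits are $\pm A_1m$, so $R\ge A_1m$.

For the gradient, take type 0 to be $(A_1,A_2,0)$. Type 1 equal to $(-A_1,-A_2,A_3)$ gives the limit $A_3m+4A_1A_2m(1-m)$. Type 1 equal to $(A_1,A_2,-A_3)$ gives $-A_3m$. Thus $R\ge A_3m+2A_1A_2m(1-m)$. ∎

*Proof of the remark after Theorem 3.* Such an estimate has $R\le cA_1\varepsilon$ and is unbiased when $p=q$. Take type 0 to be $(A_1,0,0)$ and type 1 to be $(-A_1,0,0)$. Then $\Pi(0)=A_1$, and (2) gives $2m\le c\varepsilon$. Let $\varepsilon\to0$. ∎

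*Proof of part 3.* Take $N=4$ and $\log W=\sqrt{8\varepsilon}$. By Hoeffding's lemma, (1) is at most $(\log W)^2/8=\varepsilon$, so every $x$ is admissible. Take type 1 to be $(A_1,A_2,0)$ and type 0 to be its negative. Since $W=(1+t)/(1-t)$, the targets as functions of $y=2x-1$ are

$$s_1=A_1\frac{y+t}{1+ty},\qquad s_2=A_1A_2\frac{(1-t^2)(1-y^2)}{(1+ty)^2}.$$

The functional $f\mapsto f(1)-2f(0)+f(-1)$ vanishes on affine functions and equals $-2A_1t$ on $s_1$. For $L=1$, Lemma 3 gives $4R\ge2A_1t$.

The functional $f\mapsto f(1)-2f(\frac12)+2f(-\frac12)-f(-1)$ vanishes on quadratics. On $s_2$ it equals $3A_1A_2t(1-t^2)/(1-t^2/4)^2$. For $L=2$, Lemma 3 gives $6R\ge3A_1A_2t(1-t^2)$. ∎

## C. Proof of Theorems 4, 5 and 6

Put $z=q/p$ and $g=\sqrt z$. Then $\mathbb E_pg^2=1$ and $H=\mathrm{Var}_p\,g$. Define

$$G(h)=\mathbb E_{h'\sim p}\big(z(h')-z(h)\big)_+,\qquad \tau_r=\mathbb E_pG^r .$$

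**Lemma 4.** *Let $F$ be a function of $k$ latent points with $\|F\|\le A$, and let $2\le r\le L-K+1$. The average of $F$ over tuples of distinct kept samples estimates $\mathbb E_{p^{\otimes k}}F$ with bias at most $2kA\gamma_r\tau_r$.*

*Proof.* Let $w=p/q$, with $w=\infty$ where $q=0$. Up to a common factor, the priorities are $R_i=w(h_i)/U_i$. The pair $(h_i,R_i)$ has density

$$q(h)w(h)\rho^{-2}\mathbf 1\{w(h)\le\rho\}=p(h)\rho^{-2}\mathbf 1\{w(h)\le\rho\}$$

at $(h,\rho)$. In particular, ties have probability zero. Given all priorities, the kept indices are fixed, and the $h_i$ are independent with laws $p(\,\cdot\mid w\le R_i)$.

The total variation distance of the $i$th law from $p$ is $p(w>R_i)$. This distance is subadditive over products. Hence the bias is at most

$$\frac{2kA}{K}\,\mathbb E\sum_{i\text{ kept}}p(w>R_i).\tag{3}$$

For fixed $h$, let $X_h$ count the priorities below $w(h)$. It is binomial with $L$ trials and success probability

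$$\mathbb E_{h'\sim q}\big(1-w(h')z(h)\big)_+=G(h).$$

Exactly $(X_h-D)_+$ kept priorities lie below $w(h)$, where $D=L-K$. By Fubini's theorem, the expectation in (3) equals $\mathbb E_{h\sim p}\mathbb E(X_h-D)_+$.

For integers $X\ge0$,

$$(X-D)_+\binom D{r-1}\le\binom Xr .$$

Indeed, for $X>D$, the left side counts the $r$-subsets of an $X$-set that have exactly one element outside a fixed $D$-subset. Since $\mathbb E\binom{X_h}r=\binom LrG(h)^r$, the lemma follows. ∎

**Lemma 5.** *We have $\tau_2\le4H\le4D_{KL}$ and $\tau_3\le64\,\mathbb E_p(1-g)_+^3$.*

*Proof.* We have $(z(h')-z(h))_+\le2g(h')(g(h')-g(h))_+$. Cauchy–Schwarz gives

$$G(h)^2\le4\,\mathbb E_{h'\sim p}(g(h')-g(h))_+^2 .$$

Averaging over $h\sim p$ and using symmetry, $\tau_2\le4\,\mathrm{Var}_p\,g=4H$. Jensen's inequality gives

$$\mathbb E_pg=\mathbb E_q\sqrt{p/q}\ge e^{-D_{KL}/2},\tag{4}$$

so $H\le1-e^{-D_{KL}}\le D_{KL}$.

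Next, $G\le\mathbb E_p(z-1)_++(1-z)_+$, and $\mathbb E_p(z-1)_+=\mathbb E_p(1-z)_+$. By Minkowski's and Jensen's inequalities, $\tau_3\le8\,\mathbb E_p(1-z)_+^3$. Finally, $(1-z)_+\le2(1-g)_+$. ∎

**Lemma 6.** *Let $J=CD_F\in(0,\infty)$. Under the Poincaré inequality with constant $C$, $H\le J/2$. Under the log-Sobolev inequality with constant $C$, $D_{KL}\le J$ and $\tau_3\le192J/\log(e+1/J)$.*

*Proof.* Since $\nabla g=0$ almost everywhere on $\{g=0\}$, we have $\mathbb E_p\|\nabla g\|^2=D_F/2$. Applying the two inequalities to $g$ gives the bounds on $H$ and $D_{KL}$.

For the last claim, let $y=(1-g)_+\in[0,1]$. By (4),

$$\mathbb E_py^2\le2(1-\mathbb E_pg)\le D_{KL}\le J .$$

As $\|\nabla y\|\le\|\nabla g\|$, the log-Sobolev inequality for $y$ now gives $\mathbb E_p[y^2\log(y^2/J)]\le J$. The integrand is at least $-J/e$, so $\mathbb E_p[y^2\log_+(y^2/J)]\le(1+1/e)J$. Using $\log(e+x)\le\log(e+1)+\log_+x$, we get

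$$\mathbb E_p\big[y^2\log(e+y^2/J)\big]\le3J .$$

The function $y\mapsto y/\log(e+y^2/J)$ is increasing. Indeed, with $X=e+y^2/J$, its derivative has the sign of $\log X-2+2e/X$, which is at least $\log2$. Comparing with $y=1$ gives

$$y^3\le\frac{y^2\log(e+y^2/J)}{\log(e+1/J)} .$$

Take expectations and apply Lemma 5. ∎

*Proof of Theorem 4.* Lemma 4 with $r=2$ and Lemma 5 give the bias bound.

For the variance, resample one pair $(h_i,U_i)$. The top $K-1$ of the other samples are kept both before and after, so at most one kept point changes. This affects a fraction $k/K$ of the terms in $\hat s_k$, each by at most $2B_k$. The Efron–Stein inequality, summed over coordinates, bounds the variance by $\frac L2(2kB_k/K)^2$. ∎

*Proof of Theorem 5.* For (1), combine Theorem 4 and Lemma 6. For (2), combine Lemma 4 with $r=3$ and Lemma 6. ∎

*Proof of Theorem 6.* For $T>0$, split $F_k$ into its projection onto the ball of radius $BT$ and a remainder. The remainder has norm $BY$, where $Y=(\|F_k\|/B-T)_+$.

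By assumption, $\mathbb E_{p^{\otimes k}}e^Y\le1+2e^{-T}$. Jensen's inequality and the Donsker–Varadhan inequality give

$$\mathbb E_{p^{\otimes k}}Y\le2e^{-T},\qquad \mathbb E_{q^{\otimes k}}Y\le kD_{KL}+\log\mathbb E_{p^{\otimes k}}e^Y\le kD_{KL}+2e^{-T}.$$

Since $Y\ge0$, its average over kept tuples is at most $\Lambda=(L)_k/(K)_k$ times its average over all tuples. Applying Lemma 4 to the projection, we find

$$\|\mathbb E\hat s_k-s_k\|\le B\big[2kT\gamma_r\tau_r+\Lambda kD_{KL}+2(\Lambda+1)e^{-T}\big].$$

For the first claim, take $r=2$ and $T=\log(e+1/D_{KL})$, and use Lemma 5. For the second, take $r=3$ and $T=\log(e+1/J)$ with $J=CD_F$, and use Lemma 6. When $L=2K$ we have $\Lambda\le6$, so the constants are absolute. ∎

## D. Proof of Theorem 7

Let $p_0$ be a positive density on $\mathbb R$. Choose $\delta>0$ and $T$ with $p_0(h\le T)\ge1/2$. Define two continuous functions:

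- $\chi$ equals 1 up to $T$, falls linearly to 0 at $T+\delta$, and then stays 0.
- $\psi$ equals 0 up to $T+\delta$, rises linearly to 1 at $T+2\delta$, and then stays 1.

Let $q=\chi^2p_0/Z$, where $Z\ge1/2$ is the normalizing constant. For $|v|,|\theta|\le1$, consider the two models

$$\log\tilde p^{\pm}_\theta(v,h)=\log p_0(h)\pm v(1+\theta)\psi(h).$$

At $v=\theta=0$, both have posterior $p_0$, with $a=M=\pm\psi$ and $b=0$. Hence $s_1=s_2=\pm\mu$, where $\mu=\mathbb E_{p_0}\psi$. The models agree wherever $q>0$, so the estimate has the same law under both. Its bias is therefore at least $\mu$ for one of them. Also,

$$D_F=\frac2Z\int(\chi')^2p_0\le\frac{4\,p_0([T,T+\delta])}{\delta^2}.$$

**Part 1.** Take $p_0(h)=\frac12e^{-|h|}$, which has Poincaré constant 4 (Bobkov & Ledoux, 1997). Let $\delta=1$ and $T=\log(2/\varepsilon)$. Then $D_F\le2e^{-T}=\varepsilon$ and $\mu\ge\frac12e^{-T-2}=\varepsilon/(4e^2)$.

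**Part 2.** Take $p_0$ standard normal, which has log-Sobolev constant 1 (Gross, 1975). For small $\varepsilon$, choose $T\ge1$ with $4Tp_0(T)=\varepsilon$, and let $\delta=1/T$. Then $D_F\le\varepsilon$ and

$$\mu\ge\delta\,p_0(T+3\delta)\ge\frac{e^{-8}\varepsilon}{4T^2}.$$

The claim follows because $T^2\sim2\log(1/\varepsilon)$.

**Part 3.** Let $\eta=\varepsilon/6$, with $\varepsilon$ so small that $x_0=\log(1/\eta)\ge2$. Take $T=0$, $\delta=1$ and

$$p_0(h)=\tfrac12(1-\sqrt\eta)\,e^{-|h+x_0|}+\tfrac12\sqrt\eta\,e^{-|h-x_0|}.$$

Then $p_0(h\le0)\ge1/2$ and $\mu\ge\sqrt\eta/2$. On $[0,1]$ we have $p_0\le e\eta/2$, so $D_F\le2e\eta\le\varepsilon$.

It remains to verify the Stein conditions, uniformly in $|v|,|\theta|\le1$. Let $p$ be the posterior of either model, and let $f$ be one of $a,b,ab,M$. Then $|f|\le2$, and $f$ vanishes on $(-\infty,1]$. Since $p\le e^4p_0$ and $p_0(h>1)\le2\sqrt\eta$,

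$$|\mathbb E_pf|\le4e^4\sqrt\eta .$$

The Stein equation is solved by $g(h)=p(h)^{-1}\int_{-\infty}^h(f-\mathbb E_pf)\,p$. Let $P_0$ be the distribution function of $p_0$. On $(-\infty,1]$, $p$ is proportional to $p_0$, so $g=-(\mathbb E_pf)P_0/p_0$ there.

For $h\le-x_0$ we have $P_0=p_0$, and for $h\ge1$ we have $q=0$. Thus $qg\to0$ at both ends. On $[-x_0,1]$ we have $1/p_0(h)\le4e^{h+x_0}$. Therefore

$$\mathbb E_qg^2\le2(\mathbb E_pf)^2\int_{-\infty}^1\frac{P_0^2}{p_0}\le32e^8\eta\Big(1+\frac{4e}{\eta}\Big)\le384e^8 .$$

This bound is independent of $\varepsilon$, $v$ and $\theta$. ∎
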